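# The Complexity of Learning Strategies for Games with Nondeterministic Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider closed two-person games in which, for each of $k$ moves, an unknown nondeterministic automaton with $n$ states accepts the histories at which that move is forbidden. Such a game can have exponentially many positions, and under standard cryptographic assumptions its rules cannot be learned efficiently, even with membership queries. We show that one can nevertheless learn to obey them. Suppose that every history permits at least one move. Then, for each fixed $k$, membership queries and practice plays suffice to learn in polynomial time a strategy which, with high probability, survives a given number of rounds against an arbitrary fixed opponent. From strategy queries with random shortest counterexamples one can efficiently learn a strategy which wins the infinite game against all opponents. The main tool is a semidefinite program which infers a permitted move from other permitted moves without recovering any automaton. Under the same cryptographic assumptions, neither the bound on $k$ nor the condition on permitted moves can be dropped.

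## 1 Introduction

In [18] Ott and Stephan began to study the complexity of learning strategies for closed games, that is, infinite games in which the first player has to avoid a bad event forever. Their aim was to find large natural classes of games with efficient strategy learners. They proved that deadend free games given by *deterministic* finite automata form such a class. They also proved that learning strategies for these games is equivalent to identifying deterministic automata, so that Angluin's algorithm [1] applies.

Safety requirements are rarely given by one small deterministic automaton. Usually they are a list of rules of the form "after a history matching this pattern, do not make that move". The natural size of such a list is that of a *nondeterministic* automaton (NFA), and the deterministic game may be exponentially larger. Identification is no longer an option: Angluin and Kharitonov [3] showed that, under standard cryptographic assumptions, NFA's cannot be predicted in polynomial time even with membership queries. This raises the question whether one can learn to win a game whose rules one cannot learn.

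We answer this question positively for all rule lists which never forbid all moves at once, with any fixed number of moves. Our central result, Theorem 4, takes an arbitrary finite set of histories and constructs a finite-state program which makes a permitted move at each of them. The size of this program is polynomial in the size of the NFA's and does not depend on the histories. From this we obtain polynomial time strategy learners in two models (Theorems 9 and 12). Both models need some randomness in the examples. We do not obtain a polynomial bound for the adversarial counterexamples of [18].

To our knowledge, no subexponential algorithm was known for these games. Unambiguous rules can be identified as multiplicity automata [5]. The NFA learner of [7] and the learners for automata separating two disjoint languages [10, 15] work with residual or deterministic automata, which can be exponentially larger than NFA's. Closest in spirit is Bshouty's theorem [8] that a Boolean function is learnable in time polynomial in its DNF and CNF sizes. There, too, having short certificates for each possible answer makes learning easy. In our problem, however, there is no target function, and for three or more moves no two of the languages need be disjoint.

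The proof uses orthonormal representations of graphs and their tensor products, which are due to Lovász [17]. We compute these representations as in the coloring algorithm of Karger, Motwani and Sudan [13]. The new step, Lemma 7, turns them into a small inference rule which is correct for *every* choice among the permitted moves. The passage from Theorem 4 to games adapts known techniques, which we credit where they are used.

## 2 Learning to Select a Permitted Move

A player does not have to know which moves are forbidden. It is enough to name one which is not. We first study this task on its own and return to games in Section 3. For simplicity, $\Sigma=\{1,\dots,k\}$ with $k\ge 2$ serves both as the alphabet and as the set of moves. The empty word is $\epsilon$.

**Definition 1.** A *rule system of size $n$* consists of languages $F_1,\dots,F_k\subseteq\Sigma^*$, each accepted by an NFA with at most $n$ states. The move $a$ is *forbidden* at the word $x$ if $x\in F_a$, and *permitted* otherwise. The system is *conflict free* if $F_1\cap\dots\cap F_k=\emptyset$.

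A *selector* is a function $g\colon\Sigma^*\to\Sigma$. It *errs* at $x$ if $g(x)$ is forbidden at $x$.

If the rules are given by several regular expressions or deterministic monitors, then $n$ is linear in the sum of their sizes. A single deterministic automaton for the system may need exponentially many states.

### 2.1 Query Learning Model

The learner knows $k$ and the bound $n$. While learning, it may consult a referee. The selector which it outputs has to work without the referee.

**Definition 2.** A *membership query* is a pair $(x,a)\in\Sigma^*\times\Sigma$. The answer tells whether $x\in F_a$.

Since a correct selector may need exponentially many states, we represent selectors by programs, as Lescow [16] does for strategies.

**Definition 3.** A *selector program* is a deterministic finite automaton with output whose states are bit strings of a fixed length, and whose transition and output functions are given by Boolean circuits. Its value at $x$ is its output after reading $x$. Its *size* is the number of bits in its description.

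### 2.2 Complexity of Learning Selectors

For a finite set $S$ of words let $\|S\|=1+\sum_{x\in S}(|x|+1)$.

**Theorem 4.** *There is a deterministic algorithm which, given a finite set $S\subseteq\Sigma^*$ and membership queries to a conflict free rule system of size $n$, outputs a selector program which errs at no word of $S$. The size of the program is at most a number $s=(n+1)^{O(k)}$ which depends only on $n$ and $k$. The running time is $(n+1)^{O(k^2)}\cdot\|S\|^{O(1)}$.*

The proof is given in Sections 2.3 and 2.4. Since $s$ does not depend on $S$, Occam's razor [6] applies.

**Corollary 5.** *Let $D$ be any distribution on $\Sigma^*$. Suppose that $S$ contains, possibly among other words, $r\ge (s+1+\ln(1/\delta))/\eta$ independent samples from $D$. Then, with probability at least $1-\delta$, the program of Theorem 4 errs on a set of $D$-measure at most $\eta$.*

*Proof.* There are fewer than $2^{s+1}$ programs of size at most $s$. A program with error above $\eta$ is correct on all $r$ samples with probability at most $e^{-\eta r}$. ∎

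The freedom to choose among the permitted moves is essential. If $F_2=\emptyset$, then the *least* permitted move determines membership in the arbitrary NFA language $F_1$. So this particular selector is hard to learn by [3].

### 2.3 Inferring One Move from Others

After reading $x$, our program will store a permitted move at $xy$ for each word $y$ in a short list of suffixes. To keep the list short, we must be able to infer some of these moves from the others.

A learner who knew the automata could argue by counting. Associate with a suffix $y$ all tuples $(q_1,\dots,q_k)$ such that, for each $a$, the automaton for $F_a$ accepts $y$ from $q_a$. In a list of $n^k+1$ suffixes some suffix contributes no new tuple, and this suffix is redundant. Our learner cannot find the automata, so it replaces their states by vectors.

All matrices below are real and symmetric. We write $\langle A,B\rangle=\operatorname{tr}(AB)$, and $A\preceq B$ if $B-A$ is positive semidefinite. Recall that $\langle A,B\rangle\ge0$ whenever $A,B\succeq0$. A *density matrix* is a matrix $\rho\succeq0$ of trace $1$. It satisfies $\rho\preceq I$ and $\langle\rho,\rho\rangle\le1$.

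We use two standard algorithmic facts.

- A concave function which can be evaluated in polynomial time can be maximized, up to a given additive error, in polynomial time over a convex body with an efficient membership test and known inner and outer balls [12]. We apply this only to explicit bounded sets of matrices.
- Given $M$ vectors and $0<\alpha<1$, one can compute deterministically in polynomial time a linear map into dimension $O(\alpha^{-2}\log(M+1))$ which preserves their squared lengths up to factors $1\pm\alpha$ [11]. This is the Johnson–Lindenstrauss lemma. Applied to all sums and differences of vectors of squared length at most $n$, it preserves their inner products up to $O(\alpha n)$.

**Lemma 6.** *Let an $n$-colorable graph with $M$ vertices and a number $0<\xi<1$ be given. In time polynomial in $M$, $n$ and $1/\xi$ one can assign to each vertex $e$ a rational density matrix $\rho_e$ of dimension $O(n^2\xi^{-1}\log(M+1))$ such that*

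1. *$(\rho_e)_{11}\ge 1/(n+1)$ for every vertex $e$, and*
2. *$\langle\rho_e,\rho_{e'}\rangle\le\xi$ for every edge $\{e,e'\}$.*

*Proof.* The vertices of a suitably scaled regular simplex are $n$ vectors of squared length $n-1$ with pairwise inner products $-1$. Assigning them to the colors shows that there is a positive semidefinite $M\times M$ matrix with diagonal entries $n-1$ and with entry $-1$ on every edge.

By convex optimization and factorization we find vectors whose inner products satisfy these equations up to $\sqrt\xi/3$. We reduce the dimension and round to rationals, each with an additional error of at most $\sqrt\xi/3$. This gives vectors $w_e$ with $\|w_e\|^2\le n$, and with $|1+w_e^{\mathsf T}w_{e'}|\le\sqrt\xi$ on every edge. Put $v_e=(1,w_e)$ and $\rho_e=v_ev_e^{\mathsf T}/\|v_e\|^2$. Both properties follow from $1\le\|v_e\|^2\le n+1$. ∎

For the rest of Section 2 let
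$$h=(n+1)^{-k},\qquad N=8(n+1)^{2k},\qquad \gamma=1/N=h^2/8 .$$

**Lemma 7.** *Let a finite set $X\subseteq\Sigma^*$ and words $y_1,\dots,y_N$ be given, together with the answers to all membership queries $(xy_i,a)$ with $x\in X$, for a rule system of size $n$. In time $(n+1)^{O(k^2)}|X|^{O(1)}$ one can compute an index $j$ and a circuit $\pi\colon\Sigma^{j-1}\to\Sigma$ of size $(n+1)^{O(k)}$ with the following property. For every $x\in X$ and every $c\in\Sigma^{j-1}$,*

> *if $c_i$ is permitted at $xy_i$ for all $i<j$, then $\pi(c)$ is permitted at $xy_j$.*

*Proof.* **Step 1: representing the examples.** For each move $a$ and each index $j$ let $E_{a,j}$ be the set of all pairs
$$e=(j,Z),\qquad Z=\{i<j: xy_i\notin F_a\},$$
which arise from some $x\in X$ with $xy_j\in F_a$. We write $Z(e)$ for $Z$. If some $E_{a,j}$ is empty, then this $j$ and the constant circuit $\pi=a$ will do. So assume that none is empty.

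For each $a$ define a graph on $E_a=\bigcup_jE_{a,j}$ by joining $e\in E_{a,j}$ to $e'\in E_{a,i}$ whenever $i\in Z(e)$. This graph is $n$-colorable. Indeed, for $e\in E_{a,j}$ choose a word $x$ giving rise to $e$ and an accepting run on $xy_j$ of the automaton for $F_a$. Color $e$ by the state of this run after $x$. If $e'\in E_{a,i}$ has the same color, then $y_i$ is accepted from that state. Hence $xy_i\in F_a$, and so $i\notin Z(e)$.

We have $|E_a|\le N|X|$. We also have $|E_a|\le N2^n$, since $Z$ is determined by $j$ and the set of states reachable on $x$. Thus Lemma 6 with $\xi=\gamma/k$ yields matrices $\rho_e$ of a common dimension $d=(n+1)^{O(k)}$, after padding with zeros. Here the sets $E_a$ for different $a$ are regarded as disjoint. All $\rho_e$ belong to
$$\mathcal K=\{\rho:\rho\text{ is a }d\times d\text{ density matrix and }\rho_{11}\ge1/(n+1)\},$$
and
$$\langle\rho_e,\rho_{e'}\rangle\le\gamma/k\qquad\text{if } e\in E_{a,j},\ i\in Z(e),\ e'\in E_{a,i}. \tag{1}$$

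**Step 2: a convex program for each index.** Let $H$ be the $k$-fold tensor power of $\mathbb R^d$. Its first basis vector is the tensor power of the first basis vector of $\mathbb R^d$. For a $d\times d$ matrix $R$ let $R^{[a]}$ be the matrix on $H$ which acts as $R$ on the $a$-th factor and as the identity on the others. For a matrix $M$ on $H$ let $M_{[a]}$ be its $a$-th marginal, defined by
$$\langle M_{[a]},R\rangle=\langle M,R^{[a]}\rangle\quad\text{for all }R .$$
Taking marginals preserves the trace and positive semidefiniteness.

Fix $j$. A *primal point* $z$ consists of a density matrix $\tau$ on $H$ and, for each $a$, a probability distribution $\mu_a$ on $E_{a,j}$. It determines the matrices
$$R_a=\sum_{e}\mu_a(e)\rho_e,\qquad R_{a,i}=\sum_{e:\,i\in Z(e)}\mu_a(e)\rho_e\quad(i<j).$$
A *dual point* $u$ consists of

- $d\times d$ matrices $G_1,\dots,G_k$ with $-I\preceq G_a\preceq I$,
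- matrices $M_1,\dots,M_{j-1}\succeq0$ on $H$ of trace at most $1$, and
- a number $\beta\in[0,1]$.

Define
$$\Lambda_j(u,z)=\sum_a\langle G_a,\,R_a-\tau_{[a]}\rangle+\sum_{i<j}\Big\langle M_i,\ \tau-\sum_aR_{a,i}^{[a]}\Big\rangle+\beta\,(h-\tau_{11})$$
and $\Gamma_j(u)=\min_z\Lambda_j(u,z)$.

To evaluate this minimum, let $P$ be the projection onto the first basis vector of $H$, and put
$$B_a(Z)=G_a-\sum_{i\in Z}(M_i)_{[a]},\qquad C=\sum_{i<j}M_i-\sum_aG_a^{[a]}-\beta P .$$
Collecting terms gives
$$\Lambda_j(u,z)=\sum_a\sum_e\mu_a(e)\langle B_a(Z(e)),\rho_e\rangle+\langle C,\tau\rangle+\beta h .$$
Hence
$$\Gamma_j(u)=\sum_a\theta_a+\lambda_{\min}(C)+\beta h,\qquad\text{where }\ \theta_a=\min_{e\in E_{a,j}}\langle B_a(Z(e)),\rho_e\rangle. \tag{2}$$
So $\Gamma_j$ is concave and can be evaluated in time polynomial in $d^k$, $N$ and $|X|$.

**Step 3: for some $j$ the maximum of $\Gamma_j$ exceeds $\gamma$.** Suppose not. The function $\Lambda_j$ is affine in each argument, and both domains are compact and convex. By the minimax theorem there is, for every $j$, a primal point $z^j$ with
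$$\Lambda_j(u,z^j)\le\gamma\qquad\text{for all dual points }u. \tag{3}$$
Denote its matrices by $\tau^j$, $R^j_a$ and $R^j_{a,i}$. We apply (3) to three kinds of dual points. In each case the components not mentioned are zero.

First, $\beta=1$ gives $\tau^j_{11}\ge h-\gamma$.

Next let $i<j$. For the index $j$ choose $M_i=\tau^i$. This gives
$$\langle\tau^i,\tau^j\rangle\le\gamma+\sum_a\langle\tau^i_{[a]},R^j_{a,i}\rangle .$$
For the index $i$ choose $G_a=-R^j_{a,i}$ for all $a$, which is allowed because $0\preceq R^j_{a,i}\preceq I$. This gives
$$\sum_a\langle\tau^i_{[a]},R^j_{a,i}\rangle\le\gamma+\sum_a\langle R^i_a,R^j_{a,i}\rangle .$$
Each term of the last sum is a combination, with nonnegative weights of total at most $1$, of inner products bounded in (1). So the last sum is at most $\gamma$, and $\langle\tau^i,\tau^j\rangle\le3\gamma$.

Now let $A=\sum_j\tau^j$. Since $\langle A,A\rangle$ is the sum of the squared entries of $A$,
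$$N^2(h-\gamma)^2\le A_{11}^2\le\langle A,A\rangle\le N+3\gamma N^2=4\gamma N^2=N^2h^2/2 .$$
But $\gamma\le h/8$, so $(h-\gamma)^2>h^2/2$. This is a contradiction.

By maximizing each $\Gamma_j$ approximately, we therefore find an index $j$ and a dual point $u$ with $\Gamma_j(u)\ge\gamma/2$. As $d^k=(n+1)^{O(k^2)}$, this takes the stated time. Fix this $j$ and $u$.

**Step 4: the inference rule.** For $c\in\Sigma^{j-1}$ put
$$\sigma_a(c)=\max_{\rho\in\mathcal K}\ \big\langle B_a(\{i:c_i=a\}),\rho\big\rangle .$$
We claim the following.

(a) If $x\in X$, each $c_i$ is permitted at $xy_i$, and $a$ is forbidden at $xy_j$, then $\sigma_a(c)\ge\theta_a$.

(b) For every $c$ we have $\sum_a(\sigma_a(c)-\theta_a)\le-\gamma/2$.

For (a), let $e\in E_{a,j}$ arise from $x$. If $c_i=a$, then $xy_i\notin F_a$, so $\{i:c_i=a\}\subseteq Z(e)$. The marginals $(M_i)_{[a]}$ are positive semidefinite, so $B_a(\{i:c_i=a\})\succeq B_a(Z(e))$. Since $\rho_e\in\mathcal K$, we get $\sigma_a(c)\ge\langle B_a(Z(e)),\rho_e\rangle\ge\theta_a$.

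For (b), let $\rho_a\in\mathcal K$ attain $\sigma_a(c)$, and put $\tau=\rho_1\otimes\dots\otimes\rho_k$. This is a density matrix with $\tau_{[a]}=\rho_a$ and $\tau_{11}\ge h$. Every factor lies between $0$ and $I$, so $\tau\preceq\rho_a^{[a]}$ for every $a$. Therefore
$$
\begin{aligned}
&\sum_a\sigma_a(c)+\langle C,\tau\rangle+\beta h\\
&\qquad=\sum_a\langle G_a,\rho_a-\tau_{[a]}\rangle+\sum_{i<j}\big\langle M_i,\ \tau-\rho_{c_i}^{[c_i]}\big\rangle+\beta(h-\tau_{11})\ \le\ 0 .
\end{aligned}
$$
Since $\langle C,\tau\rangle\ge\lambda_{\min}(C)$, equation (2) yields $\sum_a(\sigma_a(c)-\theta_a)\le-\Gamma_j(u)$. This proves (b).

The circuit $\pi$ approximates each number $\sigma_a(c)-\theta_a$ with error less than $\gamma/(4k)$ and outputs a move with the smallest approximation. By (b), the smallest true value is at most $-\gamma/(2k)$. So the chosen move has $\sigma_a(c)<\theta_a$. By (a), it is permitted at $xy_j$ whenever $x$ and $c$ satisfy the hypothesis of the lemma.

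It remains to bound the size of $\pi$. The circuit needs only the numbers $\theta_a$ and the $d\times d$ matrices $G_a$ and $(M_i)_{[a]}$. These are $O(kNd^2)$ numbers of absolute value at most $N$, and $O(\log(kNd))$ bits of each suffice for the required accuracy. From them the $\sigma_a(c)$ can be approximated in time polynomial in $k$, $N$ and $d$. Thus $\pi$ has size $(n+1)^{O(k)}$. ∎

### 2.4 Constructing the Selector

Lemma 7 does not let us choose which suffix becomes redundant. It does guarantee that this suffix is inferred from *earlier* ones, and this is enough to close the list.

*Proof of Theorem 4.* Let $X$ consist of $\epsilon$ and all prefixes of words in $S$. We build a list of suffixes in levels $Y_0,Y_1,\dots,Y_{N-1}$. Every suffix is *open* when it enters the list and may later be *closed*.

Start with $Y_0=\{\epsilon\}$. After appending a level $Y_t$, repeat the following as long as there are at least $N$ open suffixes. Apply Lemma 7 to $X$ and the first $N$ open suffixes, taken in the order of the list. Close the suffix which the lemma selects, and store its circuit. When fewer than $N$ suffixes are open, and $t<N-1$, append
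$$Y_{t+1}=\{ay: a\in\Sigma,\ y\in Y_t\text{ is open}\}.$$
The list has at most $kN^2$ entries, each of length less than $N$. So the procedure runs within the stated time.

At the end fewer than $N$ suffixes are open. Hence some level $Y_t$ contains no open suffix. Let $Y=Y_0\cup\dots\cup Y_t$. This set has two properties.

- If $y\in Y$ is closed, then its circuit refers only to earlier suffixes of the list, and these belong to $Y$.
- If $y\in Y$ is open, then its level is below $t$, and it was open when the next level was formed. So $ay\in Y$ for every letter $a$.

A state of the program is a function $c\colon Y\to\Sigma$, and its output is $c(\epsilon)$. In the initial state, $c(y)$ is a move permitted at $y$. Such a move exists because the system is conflict free, and we find it by membership queries.

On reading a letter $a$ in state $c$, the program computes the new state $c'$ in the order of the list. If $y$ is open, then $c'(y)=c(ay)$. If $y$ is closed, then $c'(y)$ is obtained by applying its circuit to the values of $c'$ at the earlier suffixes to which the circuit refers.

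We claim that after reading $x\in X$ the move $c(y)$ is permitted at $xy$ for every $y\in Y$. This holds for $x=\epsilon$. Assume it for $x$, and let $xa\in X$. For open $y$, the move $c'(y)=c(ay)$ is permitted at $xay$ by assumption. For closed $y$, the claim follows by induction along the list from Lemma 7, applied to the word $xa\in X$.

Taking $y=\epsilon$ shows that the program errs nowhere on $X$. It consists of at most $kN^2$ registers and circuits, so its size is $(n+1)^{O(k)}$. ∎

## 3 Two-Person Games with Nondeterministic Rules

We now let an opponent supply every second letter.

**Definition 8.** In the *game* of a rule system, players I and II alternately choose letters $a_1,b_1,a_2,b_2,\dots\in\Sigma$. The *history* after $t$ rounds is $a_1b_1\dots a_tb_t$. Player I loses as soon as he makes a move which is forbidden at the current history. A *strategy* is a selector, applied to the histories. It is *winning* if player I never loses when following it.

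These games include the deadend free closed finite-state games of [18]. For such a game $G$, with language $\mathcal L(G)$ of plays not yet lost, let $F_a$ consist of the histories $u$ with $u\in\mathcal L(G)$ and $ua\notin\mathcal L(G)$. This system is conflict free, its size is at most the number of states of $G$, and each of our membership queries can be answered by two membership queries to $G$.

### 3.1 Learning against a Fixed Opponent

An *opponent* is an arbitrary probabilistic strategy for player II. It may depend on the whole history and need not be computable. In a *practice play* the learner plays against this opponent, who uses fresh randomness each time.

The distribution of histories depends on the strategy being learned. We deal with this by training one round after the other, as in the forward training method of Ross and Bagnell [20].

**Theorem 9.** *Fix $k$. For every conflict free game of size $n$ and every opponent, one can learn from membership queries and practice plays a strategy which, with confidence $1-\delta$, survives the first $m$ rounds against this opponent with probability at least $1-\eta$. The learner runs in time polynomial in $n$, $m$, $1/\eta$ and $\log(1/\delta)$.*

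*Proof.* We construct selectors $f_0,\dots,f_{m-1}$, where $f_t$ is used after $t$ rounds. Once $f_0,\dots,f_{t-1}$ are fixed, they and the opponent determine a distribution $D_t$ of histories after $t$ rounds. Plays already lost are represented by a dummy point at which no selector errs. Practice plays provide independent samples from $D_t$.

Obtain $f_t$ from Corollary 5 with parameters $\eta/m$ and $\delta/m$. With probability at least $1-\delta$, all $m$ applications succeed. In that case the probability of losing in any particular round is at most $\eta/m$. ∎

### 3.2 Learning Winning Strategies

To win against all opponents, the learner has to be told about rare errors. We use strategy queries as in [18], but with randomly chosen counterexamples. Equivalence queries with random counterexamples were studied in [2, 9].

**Definition 10.** A *strategy query* is a selector program $f$. If $f$ is winning, the answer is "yes". Otherwise let $t$ be minimal such that, against some sequence $b_1\dots b_t$, the strategy $f$ makes a forbidden move after $t$ rounds. The answer is then a *counterexample*, chosen uniformly among these sequences and independently of earlier choices.

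The next lemma removes the last errors of a selector. It is a boosting argument in the manner of Bshouty and Gavinsky [9], adapted to the case of several correct answers.

**Lemma 11.** *Fix $k$ and consider a conflict free rule system of size $n$. Let $X$ be a set of at most $2^L$ words of length at most $L$. Suppose that an oracle, given a selector program, either confirms that it errs nowhere on $X$ or returns a uniformly random word of $X$ at which it errs. Using this oracle and membership queries, one can find a confirmed program with probability at least $1/2$ in time polynomial in $n$ and $L$.*

*Proof.* Choose an integer $T=O(L+k)$ such that, with $B=kT$,
$$4k(B+1)2^L\le2^T. \tag{4}$$
We produce a sequence of selector programs, called *voters*. They determine scores $v(x,a)\in\{0,\dots,B\}$ as follows. Initially all scores equal $B$. A new voter $g$ raises $v(x,g(x))$ by $k$ and lowers the other scores of $x$ by $1$. Scores are truncated at $0$ and at $B$.

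We always have $\sum_av(x,a)\ge B$, since in each update either the raised score reaches $B$ or the sum increases. So the selector $p$ which chooses a move of highest score satisfies $v(x,p(x))\ge T$. The scores of a word can be computed by running the voters in parallel.

Put $w(r)=2^{r-T}$ for $r\le T$ and $w(r)=1+r-T$ for $r\ge T$. Define
$$U_{a,r}=\{x\in X\cap F_a: v(x,a)=r\},\qquad\Phi=\sum_{a,r}w(r)\,|U_{a,r}| .$$
Then $p$ errs on at most $\Phi$ words of $X$. Initially $\Phi\le k(B+1)2^L<2^T$.

One round proceeds as follows. For each $a$ and $r$, let $p_{a,r}$ be the selector which outputs $a$ if $v(x,a)=r$, and $p(x)$ otherwise. Its set of errors in $X$ contains $U_{a,r}$ and has at most $|U_{a,r}|+\Phi$ elements. We submit $p$ and all $p_{a,r}$ to the oracle and stop if one of them is confirmed. Otherwise we sample each of these error sets by repeated calls. We apply Theorem 4 to the union of the samples and take the result as the next voter $g$.

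By Corollary 5, polynomially many samples ensure, with probability at least $1/2$, that in each of the first $4(B+1)T$ rounds the new voter errs on at most a fraction
$$\eta=\frac1{2^{k+2}\,k\,(B+1)^3}$$
of each of these error sets. Assume that this happens.

Consider the pairs $(x,a)$ with $x\in X\cap F_a$, each of weight $w(v(x,a))$. Those with $g(x)=a$ have total weight at most
$$\eta\sum_{a,r}w(r)\big(|U_{a,r}|+\Phi\big)\le2\eta k(B+1)^2\,\Phi .$$
Since $w(r+1)\le2w(r)$, the update multiplies their weights by at most $2^k$. So afterwards they weigh at most $\Phi/(2(B+1))$. For every other pair, a weight $w(r)$ is replaced by at most $(1-\frac1{B+1})w(r)+2^{-T}$, where the last term covers the case $r=0$.

A round takes place only if $p$ errs somewhere, so $\Phi\ge1$. By (4), the new value of $\Phi$ is at most
$$\Big(1-\frac1{2(B+1)}\Big)\Phi+k2^{L-T}\le\Big(1-\frac1{4(B+1)}\Big)\Phi .$$
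After at most $4(B+1)T$ rounds we have $\Phi<1$, and then $p$ is confirmed. If no program has been confirmed by that time, we give up. ∎

We measure time as in [18]: at every moment, the time used so far must be bounded in terms of $n$ and the length $m$ of the longest counterexample received so far.

**Theorem 12.** *Fix $k$. There is an algorithm which learns winning strategies for all conflict free games of size $n$ from membership and strategy queries. It halts with probability $1$, and its output is always winning. For every $\delta>0$, with probability at least $1-\delta$, it runs in time polynomial in $n$, $m$ and $\log(1/\delta)$.*

*Proof.* Write $[f_0,\dots,f_{t-1};g]$ for the strategy which uses $f_i$ after $i<t$ rounds and uses $g$ from then on. If its components are selector programs, then so is this strategy.

The algorithm works in stages $t=0,1,\dots$ and maintains a set $S$ of histories, which is initially empty. At the start of stage $t$ it has programs $f_0,\dots,f_{t-1}$ which survive the first $t$ rounds against every opponent. Let $X_t$ be the set of the $k^t$ histories which they can produce. The stage has two parts.

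1. Find a program $f_t$ which errs nowhere on $X_t$. The query $[f_0,\dots,f_{t-1};g]$ implements the oracle of Lemma 11 for $X_t$. A counterexample of length $t$ yields a uniformly random error of $g$, and any other answer confirms $g$. Repeat the procedure of Lemma 11 until it succeeds.
2. Compute a program $g_t$ from $S$ by Theorem 4, and submit $[f_0,\dots,f_t;g_t]$. If the answer is "yes", halt. Otherwise the counterexample has length at least $t+1$ and determines a history at which $g_t$ errs. Add this history to $S$.

No later program $g_{t'}$ errs at the history added in stage $t$. So the programs $g_0,g_1,\dots$ are pairwise distinct. They all have size at most $s$, so the number of stages is bounded. Each stage ends with probability $1$.

During stage $t$ we have $m\ge t$, and $S$ contains at most $t+1$ words, each of length at most $2m$. The probability that part 1 needs more than $t+1+\lceil\log_2(1/\delta)\rceil$ attempts is at most $\delta2^{-t-1}$. With probability at least $1-\delta$ this happens in no stage. The time bound then follows from Theorem 4 and Lemma 11. ∎

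In the infinite game the number of stages can be large, but then so is the length of the counterexamples. If the game is cut off after $m$ rounds, part 2 is unnecessary. In that case we obtain, in time polynomial in $n$ and the number of rounds, a strategy which no opponent can beat.

### 3.3 Limits of Efficient Strategy Learning

Two hypotheses of Theorem 9 might appear to be artifacts of the proof. The first is that $k$ is fixed. The second is that conflicts are excluded even at histories where player I has already lost. Following [18], call a game *deadend free* if a move is permitted at every history reached without a loss. We show that both hypotheses are needed.

Assume that at least one of the following problems is intractable: inverting RSA, factoring Blum integers, or recognizing quadratic residues modulo a composite. Angluin and Kharitonov [3] proved that then neither Boolean formulas nor NFA's can be predicted in polynomial time from random examples and membership queries. Our reductions use the idea of evaluating a formula on repeated copies of its input, which goes back to [14, 19].

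**Theorem 13.** *Under this assumption the following hold.*

1. *No learner with the guarantee of Theorem 9 runs in time polynomial in $k$ as well.*
2. *Theorem 9 fails for $k=2$ if "conflict free" is replaced by "deadend free".*

*Proof.* Let $\varphi$ be an unknown formula in $\ell$ variables, with a known bound on its size. By [4, 21], it is computed by a branching program of width $5$ and of some length $t$ which is a fixed polynomial in this bound. Given blocks $x_1,\dots,x_t\in\{0,1\}^\ell$, let the $i$-th instruction read its variable from $x_i$, and denote the result by $V(x_1,\dots,x_t)$. An automaton with $O(t\ell)$ states computes $V$, and $V(x,\dots,x)=\varphi(x)$. We read the letter $1$ as the bit $0$ and every other letter as the bit $1$.

1. Let $k\ge3$, and split the $\ell$ coordinates into $k-2$ groups of size at most $\lceil\ell/(k-2)\rceil$. Moves are forbidden only after exactly $t\ell$ rounds. At that point the moves of player II form blocks $x_1,\dots,x_t$. A move $a\le k-2$ is forbidden if all blocks agree on the $a$-th group. For $b\in\{0,1\}$, the move $k-1+b$ is forbidden if two blocks differ or if $V(x_1,\dots,x_t)\ne b$.

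   These rules have NFA's with $O(t\ell^2\,2^{\ell/(k-2)})$ states. If two blocks differ, then some move $a\le k-2$ is permitted, and the set of permitted moves does not depend on $\varphi$. If all blocks equal $x$, then $k-1+\varphi(x)$ is the only permitted move. So the system is conflict free, and each membership query can be answered with at most one query to $\varphi$.

   Let the opponent draw a random example $x$ and play it $t$ times. A strategy which survives $t\ell+1$ rounds with probability $1-\eta$ predicts $\varphi$ with error at most $\eta$. For $k=\ell+2$ all parameters are polynomial, which contradicts [3].

2. In the first $\ell$ rounds nothing is forbidden, and the moves of player II form a word $x$. In the next $t\ell$ rounds the rules force player I to copy $x$ exactly $t$ times. An NFA checks such a rule by guessing the relevant coordinate and storing its bit. In the following round the bit $b$ is forbidden if the copying was wrong, or if $V$ applied to the blocks of player I differs from $b$. After this round nothing is forbidden.

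   The system has polynomial size. Both moves are forbidden only after wrong copying, so the game is deadend free. The answer to a membership query depends on $\varphi$ only after correct copying, and then only on $\varphi(x)$. As before, a strategy which survives against a random example $x$ predicts $\varphi(x)$. ∎

The first reduction also bears on the exponent for fixed $k$. Suppose that the dependence on $n$ in Theorem 9 could be improved to $n^{o(k)}$. Then, for every $\alpha>0$, formulas of polynomial size in $\ell$ variables could be learned to constant error with membership queries in time $O(2^{\alpha\ell})$. Our programs have size $(n+1)^{O(k)}$, but finding them takes time $(n+1)^{O(k^2)}$, and we do not know whether this can be reduced.

It also remains open whether Theorem 12 holds for adversarially chosen counterexamples. Applying Theorem 4 to all counterexamples seen so far does reach a winning strategy, with polynomial time between two queries. However, we have no polynomial bound on the number of these queries.
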